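\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\UU{\mathcal{U}}
\def\AAA{\mathcal{A}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\eqd}{\stackrel{d}{=}}

\begin{document}

\title{On the recovery of a local time input\\ from the busy cycles of a fluid queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fluid queue is fed by the local time of a strong Markov process. We ask
whether the law of the time between the beginnings of successive busy periods
determines the input, once the load and the drift of the inverse local time are
known. Let $\phi$ be the Laplace exponent of the inverse local time. In the
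driftless case the answer is yes if
$\liminf_{\theta\to\infty}\phi(\theta)\log\theta/\theta<\pi^2$, and the constant
$\pi^2$ cannot be increased. The answer is no for certain sticky Brownian
motions. The load cannot be left out of the data: we find all pairs of inputs
whose busy and idle periods are exchanged in law, and such inputs share their
cycle law.
\end{abstract}

\section{Introduction}
\label{Intro}

Let $X$ be a stationary strong Markov process and let $L$ be its local time at
$0$, viewed as a stationary random measure on $\R$. The fluid queue with input
$L$ and unit service rate has workload
\[
Q_t=\sup_{s\le t}\{L(s,t]-(t-s)\},\quad t\in\R .
\]
This model was introduced in \cite{MNS} for reflected Brownian motion and
developed in \cite{KoSa} and \cite{KKSS}. We adopt the setting of
Konstantopoulos, Kyprianou and Salminen \cite{KKS}. The inverse of $L$, started
at a visit of $X$ to $0$, is a subordinator, whose Laplace exponent we write as
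\begin{equation}
\label{phi}
\phi(\theta)=(1-\delta)\theta+\int_{(0,\infty)}(1-e^{-\theta s})\,\Pi(ds).
\end{equation}
The standing assumptions are the following.
\begin{itemize}\em
\item[\bf (A1)] The load $\mu:=EL(0,1]=1/\phi'(0+)$ satisfies $0<\mu<1$.
\item[\bf (A2)] The drift $1-\delta$ satisfies $0<\delta\le1$.
\end{itemize}
If $\delta=1$ then $L$ is a singular measure. If $\delta<1$ then $0$ is sticky,
and fluid arrives at the peak rate $1/(1-\delta)$ while $X$ is at $0$. Every
subordinator is an inverse local time, so by an \emph{input} we simply mean a
function \eqref{phi} satisfying (A1)--(A2).

Put $\psi(\theta):=\theta-\phi(\theta)$. This function is strictly convex and has
one positive zero, $a$. Let $\Phi:[0,\infty)\to[a,\infty)$ be its right inverse.
Let $B$ be a typical busy period and $I$ the idle period that follows it, and let
$E_d$ denote Palm expectation with respect to the beginnings of busy periods. It
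is shown in \cite[\S4]{KKS} that
\begin{equation}
\label{joint}
E_d[e^{-\alpha B-\beta I}]
=1-\frac1\delta\,\frac{\alpha-\psi(\beta)}{\Phi(\alpha)-\beta},
\quad \alpha,\beta\ge0 .
\end{equation}
Given $\delta$, the input can be read off from the law of $B$ by putting
$\beta=0$. Suppose, however, that we only see the instants at which the server
starts to work. These form a renewal process whose increments are distributed as
the \emph{cycle} $C:=B+I$. Does the law of $C$ determine the input?

By itself it does not. For reflected Brownian motion with drift $-c$, the
formulae for idle periods are those for busy periods with $c$ and $1-c$
interchanged (\cite[\S6]{KoSa}, \cite[\S6]{KKS}), and the two drifts give the
same cycle law. So we add the load and the peak rate to the data. Call two inputs
\emph{equivalent} if they have the same $\mu$, the same $\delta$ and the same law
of $C$. Call an input \emph{determined} if no other input is equivalent to it.

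We shall show that an input with $\delta=1$ is determined if
\[
\liminf_{\theta\to\infty}\frac{\phi(\theta)\log\theta}{\theta}<\pi^2
\]
(Corollary \ref{cor1}). On the other hand, if
$\phi(\theta)\sim\kappa\theta/\log\theta$ with $\kappa>\pi^2$, and $\Pi$ has a
completely monotone density whose tail is not too light, then there is a continuum
of equivalent inputs (Theorem \ref{nonunique}). For instance,
\[
\phi(\theta)=\frac{\theta}{\mu\log(e+\theta)}
\quad\text{is determined if and only if}\quad \mu\ge\frac1{\pi^2}.
\]
Sticky inputs are determined when $\Pi$ is finite, but sticky Brownian motion with
drift $-c$, $0<c\le1/2$, is not. We also find all pairs of inputs that exchange
busy and idle periods (Theorem \ref{dual}). Among singular inputs, only the
Brownian ones do so. We do not give a necessary and sufficient condition for an
arbitrary input to be determined.

For inverse problems in queueing, see \cite{KR} and the survey \cite{ANT}. The
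fraction in \eqref{joint} is the descending ladder exponent of the L\'evy process
with exponent $\psi$. The recovery of a random walk from one space-time
Wiener--Hopf factor was studied by Chaumont and Doney \cite{CD} and settled by
Kwa\'snicki \cite{Kw}. There the factor is known as a function of both variables,
whereas here it is known only on the diagonal $\alpha=\beta$. We know of no
earlier result for this problem.

\section{Two inputs with the same cycle law}
\label{two}

Define
\begin{equation}
\label{eta}
\eta(\theta):=\Phi(\theta)-\theta=\phi(\Phi(\theta)),\qquad
k(\theta):=\frac{\phi(\theta)}{\eta(\theta)} .
\end{equation}
The functions $\Phi$ and $\eta$ are increasing and concave, and $\eta(0)=a$.
Taking $\alpha=\beta$ in \eqref{joint} gives
\begin{equation}
\label{k}
k(\theta)=\delta\big(1-E_d[e^{-\theta C}]\big).
\end{equation}
Thus $k$ increases from $0$ to $\delta$, and $k'(0+)=1/(\mu a)$. It follows that
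two inputs are equivalent if and only if they have the same $\delta$, $a$ and $k$.

Write $\Phi^n$ for the $n$th iterate of $\Phi$. By \eqref{eta}, every orbit
$x_n=\Phi^n(x_0)$ satisfies
\begin{equation}
\label{rec}
x_{n+1}-x_n=\frac{x_n-x_{n-1}}{k(x_n)} .
\end{equation}
This recursion involves the data only. In the coordinates
$(x_n,\log(x_n-x_{n-1}))$ it is an area-preserving map of the plane, and every
input with the given $k$ supplies an invariant curve. Part (ii) of the next lemma
uses a familiar fact about such maps (cf.\ \cite{MMP}): the successive lobes
between two crossing invariant curves have equal area. Quantities belonging to a
second input will carry a tilde.

\begin{lemma}
\label{lobes}
Let $\phi$ and $\tilde\phi$ be distinct equivalent inputs. Put
$f:=\tilde\phi-\phi$ and $x_n:=\Phi^n(a)$, $n\ge0$.
\begin{itemize}
\item[\rm(i)] There is $a'\in[a,\Phi(a))$ such that $f$ vanishes at $x_n$ and at
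$\Phi^n(a')$ for all $n\ge0$. If $a'=a$, these zeros have order at least two.
\item[\rm(ii)] There is $c_0>0$ such that $\max_{[x_n,x_{n+1}]}|f|\ge c_0$ for all
$n\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\tilde k=k$, we have $\tilde\Phi-\Phi=f/k$ on $(0,\infty)$. Hence, for
$x>0$,
\[
f(\Phi(x))=x-\tilde\psi(\Phi(x))
=\tilde\psi(\tilde\Phi(x))-\tilde\psi(\Phi(x))
=\tilde\psi'(\xi)\,\frac{f(x)}{k(x)}
\]
for some $\xi>a$, and $0<\tilde\psi'(a)\le\tilde\psi'(\xi)\le1$. So $\Phi$
preserves the sign of the analytic function $f$, and maps its zeros to zeros of
the same order. Now $f(a)=0$. If this zero is multiple, take $a'=a$. If it is
simple, then $f$ has opposite signs just to the right of $a$ and just to the left
of $\Phi(a)$, so it has a zero $a'$ in between. This proves (i).

Let $0<p<q$ be zeros of $f$. The substitution $y=\Phi(x)$ gives
\[
\int_{\Phi(p)}^{\Phi(q)}\log\phi(y)\,dy
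=\int_p^q(1+\eta')\log\eta\,dx
=\int_p^q\log\phi\,dx-\int_p^q\log k\,dx+\big[\eta\log\eta-\eta\big]_p^q .
\]
The same holds for $\tilde\phi$, with the same limits of integration and the same
last two terms. Therefore $w:=\log(\tilde\phi/\phi)$ has the same integral over
$[\Phi(p),\Phi(q)]$ as over $[p,q]$. Take $p=a$ and let $q\le\Phi(a)$ be the next
zero of $f$. Then the integral $S$ of $w$ over $[x_n,\Phi^n(q)]$ is nonzero and
does not depend on $n$. On $[x_n,x_{n+1}]$ both $\phi$ and $\tilde\phi$ are at
least $\phi(x_n)$, so $|w|\le|f|/\phi(x_n)$. This interval has length
$\phi(x_n)/k(x_n)$. Hence (ii) holds with $c_0=|S|\,k(a)$.
\end{proof}

\section{Uniqueness}

Lemma \ref{lobes} says that $f$ has many zeros but does not become small. We set
these two facts against each other by means of Blaschke products, as in the
classical proof of M\"untz's theorem. Let
\[
K(u):=\log\coth(|u|/2),\qquad r(y):=y/\phi(y).
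\]
The kernel $K$ is even, and is convex and decreasing on $(0,\infty)$. Its integral
is
\[
\int_\R K(u)\,du=4\sum_{j\text{ odd}}j^{-2}=\frac{\pi^2}2 .
\]
Define
\begin{equation}
\label{J}
J(x):=2\int_0^\infty\log\Big|\frac{x+y}{x-y}\Big|\,\frac{dy}{\phi(y)}
=2\int_\R K(u)\,r(xe^u)\,du\in(0,\infty].
\end{equation}
Since $r$ is nondecreasing, so is $J$.

\begin{theorem}
\label{unique}
Assume that (A1)--(A2) hold. The input $\phi$ is determined in each of the
following cases:
\begin{itemize}
\item[\rm(i)] $\delta=1$ and $\limsup_{x\to\infty}(J(x)-\log x)>-\infty$;
\item[\rm(ii)] $\delta<1$ and
$\liminf_{\theta\to\infty}\theta\,(\phi'(\theta)-1+\delta)=0$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $\tilde\phi\ne\phi$ is equivalent to $\phi$, and use the notation of
Lemma \ref{lobes}.

(i) The function $F(z):=f(z)/z$ is the Laplace transform of the integrable
function $s\mapsto\tilde\Pi(s,\infty)-\Pi(s,\infty)$. It is bounded and continuous
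on $\operatorname{Re}z\ge0$ and holomorphic in the interior, and $F(iy)\to0$ as
$|y|\to\infty$. Divide $F$ by the Blaschke product of finitely many of its zeros
and represent the quotient by its Poisson integral. Exhausting the two orbits of
Lemma \ref{lobes}(i), we obtain
\begin{equation}
\label{blaschke}
|F(x)|\le\omega(x)\prod_{y_0\in(a,\,a')}\ \prod_{n\ge0}
\Big|\frac{x-\Phi^n(y_0)}{x+\Phi^n(y_0)}\Big|,
\qquad
\omega(x):=\frac1\pi\int_\R\frac{x\,|F(iy)|}{x^2+y^2}\,dy .
\end{equation}
Here the outer product has two factors, one for each entry of the ordered pair
$(a,a')$. Note that $\omega(x)\to0$ as $x\to\infty$.

Consider one of the two orbits, $y_n=\Phi^n(y_0)$, and put $t_n:=\log y_n$ and
$\ell_n:=t_{n+1}-t_n$. At $x=e^t$ the inner product in \eqref{blaschke} equals
$\exp(-\sum_nK(t-t_n))$. Since $y_n=\psi(y_{n+1})$,
\[
r(y_{n+1})=\frac1{1-e^{-\ell_n}}\le1+\frac1{\ell_n}.
\]
Let $\bar K_n$ be the average of $K(t-\cdot)$ over $[t_n,t_{n+1}]$. By the
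monotonicity of $r$,
\[
\tfrac12J(e^t)\le\tfrac12\pi^2\,(r(y_0)+1)+\sum_{n\ge0}\bar K_n .
\]
Suppose that $t\in(t_j,t_{j+1})$. For $n\ne j$, convexity gives
$\bar K_n\le\frac12(K(t-t_n)+K(t-t_{n+1}))$. For $n=j$, the same bound holds with
$2$ added. Indeed, $u\coth(u/2)$ is increasing, so
$K(u)\le K(\ell_j)+\log(\ell_j/|u|)$ for $|u|\le\ell_j$. Hence
$\bar K_j\le K(\ell_j)+2$, while $K(\ell_j)$ is at most either endpoint value.
Consequently $\sum_nK(t-t_n)\ge\frac12J(e^t)-\text{const}$.

Inserting this in \eqref{blaschke} for both orbits, we find
\[
|f(x)|\le \text{const}\cdot\omega(x)\,x\,e^{-J(x)},\quad x>\Phi(a).
\]
By hypothesis and the monotonicity of $J$, there are $w_j\to\infty$ such that
$xe^{-J(x)}$ is bounded on $\bigcup_j[w_j,2w_j]$. So
$\max_{[w_j,2w_j]}|f|\to0$. But $x_{n+1}/x_n\to1$, because $\delta=1$, so
$[w_j,2w_j]$ contains an interval $[x_n,x_{n+1}]$ when $j$ is large. This
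contradicts Lemma \ref{lobes}(ii).

(ii) Let $\phi_0(\theta):=\phi(\theta)-(1-\delta)\theta$. The increasing functions
$\phi_0$ and $\tilde\phi_0$ agree at every $x_n$, and they differ by $f$. Also
$\Phi(x)/x$ is nonincreasing. So, for $\theta\in[x_{n-1},x_n]$,
\[
c_0\le\phi_0(x_{n+1})-\phi_0(x_n)\le x_{n+1}\phi_0'(\theta)
\le(\Phi(a)/a)^2\,\theta\phi_0'(\theta),
\]
contrary to the hypothesis.
\end{proof}

\begin{corollary}
\label{cor1}
An input with $\delta=1$ is determined if
$\liminf_{\theta\to\infty}\phi(\theta)\log\theta/\theta<\pi^2$, and also if
$\phi(\theta)\le\pi^2\theta/\log\theta$ for all large $\theta$. An input with
finite $\Pi$ is determined, whatever the value of $\delta$.
\end{corollary}

\begin{proof}
In the first case there are $\kappa<\pi^2$ and $w_j\to\infty$ with
$r(w_j)\ge\kappa^{-1}\log w_j$. Choose $R$ so that $2\int_{-R}^\infty K>\kappa$.
Then $J(e^Rw_j)\ge\log w_j$, by \eqref{J}. In the second case
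$r(e^s)\ge s/\pi^2-M$ for some $M$ and all $s\in\R$. Since $K$ is even,
$J(x)\ge\log x-M\pi^2$. Finally, if $\Pi$ is finite then $\phi_0$ is bounded, so
the first case applies when $\delta=1$ and Theorem \ref{unique}(ii) when
$\delta<1$.
\end{proof}

\section{Non-uniqueness}
\label{non}

Let $\gamma:=-\min\psi>0$. In this section we also assume the following.
\begin{itemize}\em
\item[\bf (A3)] $\Pi$ has a density $m(s)=\int_{(0,\infty)}e^{-st}\nu(dt)$, where
$\nu$ is a measure with $\nu(0,\gamma)>0$.
\end{itemize}
Thus $m$ is completely monotone and $\int_1^\infty e^{bs}m(s)\,ds=\infty$ for some
$b<\gamma$. The latter holds whenever $\Pi$ has no exponential moments.

\begin{theorem}
\label{nonunique}
Assume that (A1)--(A3) hold, and that either
\begin{itemize}
\item[\rm(i)] $\phi(\theta)\sim\kappa\theta/\log\theta$ as $\theta\to\infty$, with
$\pi^2<\kappa<\infty$; or
\item[\rm(ii)] $\delta<1$ and $\liminf_{s\downarrow0}s\,m(s)>0$.
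\end{itemize}
Then there are pairwise distinct inputs $\phi_\epsilon$, $0<\epsilon<\epsilon_0$,
all equivalent to $\phi$. Their L\'evy densities satisfy
$\sup_{s>0}|m_\epsilon(s)/m(s)-1|=O(\epsilon)$.
\end{theorem}

The proof occupies the rest of the section. We construct a second invariant curve
of \eqref{rec}, oscillating about the first. For it to come from a subordinator,
we need the oscillation to grow less than linearly in a sector slightly wider than
the right half-plane. This is where $\pi^2$ reappears.

\subsection{Continuation to a sector}

By (A3),
\begin{equation}
\label{cbf}
\phi(z)=(1-\delta)z+\int_{(0,\infty)}\frac{z}{t(z+t)}\,\nu(dt),
\qquad \int_{(0,\infty)} t^{-2}\nu(dt)<\infty ,
\end{equation}
so $\phi$ is a complete Bernstein function (CBF). We use the following facts from
\cite[Chaps.\ 6, 7]{SSV}. The class of CBFs is closed under sums, composition and
pointwise limits. It is also closed under the addition of any real constant that
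leaves the function nonnegative. A nonzero CBF $h$ extends holomorphically to
$\C\setminus(-\infty,0]$, with $h(\bar z)=\overline{h(z)}$ and
\[
0\le\arg h(z)\le\arg z\quad\text{for }0\le\arg z<\pi .
\]
Its integral representation shows that, on any sector $|\arg z|\le\vartheta<\pi$,
the ratio $|h(z)|/h(|z|)$ lies between two positive constants depending only on
$\vartheta$. In particular, a family of CBFs that is bounded at one point is
normal.

Let $\theta_*\in(0,a)$ be the minimiser of $\psi$. Extend $\Phi$ to
$[-\gamma,\infty)$ as the inverse of $\psi$ on $[\theta_*,\infty)$, and extend
$\eta$ by \eqref{eta}. The next lemma produces an Abel function for $\Phi$ by the
classical device of normalised iterates (cf.\ \cite{Po}).

\begin{lemma}
\label{abel}
The functions $\Phi(\cdot-\gamma)$ and $\eta(\cdot-\gamma)$ are CBFs. There is a
univalent function $A$ on $D:=\C\setminus(-\infty,-\gamma]$ such that
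$1+A(\cdot-\gamma)$ is a CBF and
\[
A(0)=0,\qquad A\circ\Phi=A+1 .
\]
\end{lemma}

\begin{proof}
Put $h_0:=\theta_*$ and $h_{n+1}(\zeta):=\zeta-\gamma+\phi(h_n(\zeta))$. Since
$\phi(\theta_*)=\gamma+\theta_*$, each $h_n$ is a CBF with $h_n(0)=\theta_*$. The
sequence increases and is bounded by $\Phi(\zeta-\gamma)$, and its limit $h$
solves $\psi(h)=\zeta-\gamma$. So $h=\Phi(\cdot-\gamma)$ is a CBF, as is
$\phi\circ h=\eta(\cdot-\gamma)$. Moreover $\Phi(D)\subset D$ and
$\psi\circ\Phi$ is the identity on $D$, so $\Phi$ is univalent.

Let $p_n:=\Phi^n(0)$ and $A_n:=(\Phi^n-p_n)/(p_{n+1}-p_n)$. Then $A_n(0)=0$ and
$A_n(a)=1$. Also $A_n(-\gamma)\ge-1$, because $\Phi^n(-\gamma)\ge p_{n-1}$ and the
increments of $(p_n)$ increase. Thus $1+A_n(\cdot-\gamma)$ is a CBF, and a
subsequence of $(A_n)$ converges locally uniformly on $D$. The limit $A_\infty$ is
nonconstant, and hence univalent by Hurwitz's theorem. For $x\ge0$,
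\[
A_n(\Phi(x))=1+\Phi'(\xi_n)A_n(x)\quad\text{for some }\xi_n\ge p_n .
\]
Since $\Phi'(\infty)=1/\delta$, we get $A_\infty\circ\Phi=1+A_\infty/\delta$.

If $\delta=1$, take $A=A_\infty$. If $\delta<1$, the function
$V:=1+(1/\delta-1)A_\infty$ satisfies $V\circ\Phi=V/\delta$. Hence $V\ge\delta$ on
$(-\gamma,\infty)$, and we may take $A=\log V/\log(1/\delta)$.
\end{proof}

Fix $b\in(0,\gamma)$ with $\nu(0,b)>0$, and write
\[
S_\vartheta:=\{z\ne-b:\ |\arg(z+b)|<\vartheta\},\qquad \br z:=1+|z+b| .
\]
Fix $\rho\in(\pi^2/\kappa,1)$ in case (i) of the theorem, and put $\rho:=0$ in
case (ii). Let $\sigma:=(1-\rho)/3$. The symbols $\lesssim$, $\gtrsim$ and
$\asymp$ denote inequalities up to positive constant factors.

\begin{lemma}
\label{sector}
On every sector $S_\vartheta$ with $\vartheta<\pi$,
\begin{equation}
\label{est1}
\br z^{1-\sigma}\lesssim|\eta(z)|\lesssim\br z,\qquad |\eta(z)A'(z)|\asymp1 .
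\end{equation}
If $\vartheta>\pi/2$ is close enough to $\pi/2$, then on $S_\vartheta$ we also
have
\begin{equation}
\label{est2}
e^{2\pi|\operatorname{Im}A(z)|}\lesssim\br z^\rho,\qquad
\br{\Phi(z)}-\br z\gtrsim|\eta(z)| .
\end{equation}
\end{lemma}

\begin{proof}
Write $z=R\omega-b$ with $|\omega|=1$. As $\theta\to\infty$ we have
$\eta(\theta)\sim\kappa\theta/\log\theta$ in case (i), and
$\eta(\theta)\sim(1/\delta-1)\theta$ in case (ii). Also
$|\eta(z)|\asymp\eta(R-b)$ and $\eta(-b)>0$. This gives the first part of
\eqref{est1}.

On the real axis $A$ is concave, and for $x\ge a$ it increases by $1$ over each of
$[\psi(x),x]$ and $[x,\Phi(x)]$. Hence
\begin{equation}
\label{Aprime}
1/\eta(x)\le A'(x)\le1/\phi(x),\quad x\ge a .
\end{equation}
So $\eta A'\asymp1$ on $[-b,\infty)$. By Koebe's distortion theorem, the functions
$\omega\mapsto A'(R\omega-b)/A'(R-b)$ and their reciprocals are bounded on compact
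subsets of $\C\setminus(-\infty,0]$, uniformly in $R>0$. This completes
\eqref{est1}.

In case (ii), $|\operatorname{Im}A|\le\pi/\log(1/\delta)$. In case (i),
\eqref{Aprime} gives $A'(x)\sim(\log x)/(\kappa x)$. By Vitali's theorem the
functions just considered converge locally uniformly to $1/\omega$ as
$R\to\infty$. Integrating $|A'|$ along the arc $|z+b|=R$, we get
\[
|\operatorname{Im}A(z)|\le(\vartheta/\kappa+o(1))\log R .
\]
The first part of \eqref{est2} follows as soon as $2\pi\vartheta/\kappa<\rho$.
Such a $\vartheta>\pi/2$ exists because $\rho>\pi^2/\kappa$.

For the second part, recall that $\Phi(z)+b=(z+b)+\eta(z)$. By Vitali's theorem,
$\eta(R\omega-b)/\eta(R-b)\to\omega$ locally uniformly. So the angle between $z+b$
and $\eta(z)$ tends to zero, uniformly in $S_{3\pi/4}$, and the bound holds for
$R$ larger than some $R_0$. On the compact half-disc
$\{|z+b|\le R_0,\ \operatorname{Re}(z+b)\ge0\}$, that angle is at most $\pi/2$ and
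$\eta\ne0$, so $|\Phi(z)+b|>|z+b|$. By continuity, this holds with a uniform
margin on a slightly wider circular sector.
\end{proof}

\subsection{Two first integrals}

Fix $\vartheta\in(\pi/2,3\pi/4)$ for which \eqref{est2} holds, and fix
$\vartheta'\in(\pi/2,\vartheta)$. In the variables $z=x_{n-1}$ and
$v=x_n-\Phi(x_{n-1})$, the recursion \eqref{rec} becomes the map
$T(z,v)=(z',v')$ given by
\begin{equation}
\label{T}
z'=\Phi(z)+v,\qquad v'=\frac{\psi(z')-z}{k(z')} .
\end{equation}
To first order in $v$, this map preserves $u(z,v):=v/(\eta(z)A'(z))$ and adds $1$
to $A(z)$. We now correct these two functions so that both statements become
exact. Note that $|u|\asymp|v|$, by \eqref{est1}.

\begin{lemma}
\label{integrals}
For $\tau>0$ small enough, there are holomorphic functions $\UU$ and $\AAA$ on
\[
\Omega:=\{(z,v):\ z\in S_{\vartheta'},\ |v|<\tau\br z^\rho\},
\]
real at real points, with the following properties.
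\begin{itemize}
\item[\rm(a)] $|\UU-u|\le|u|/2$, $\ |\AAA(z,v)-A(z)|\le1$ and $\AAA(z,0)=A(z)$.
\item[\rm(b)] $T$ is defined on $\Omega$, with $z'\in S_\vartheta$,
$\br{z'}>\br z$ and $|v'|\lesssim|v|$. If $(z',v')\in\Omega$, then
$\UU(z',v')=\UU(z,v)$ and $\AAA(z',v')=\AAA(z,v)+1$.
\end{itemize}
\end{lemma}

\begin{proof}
We first estimate one step. Let $z\in S_\vartheta$. Since $\Phi(\cdot-b)$ is a
CBF, $|\arg\Phi(z)|\le\vartheta$ and $|\Phi(z)|\asymp\br z$. So, for some $c_1>0$,
every $y$ in the disc $|y-\Phi(z)|<2c_1\br z$ satisfies $|\arg y|<7\pi/8$ and
$|y|\asymp\br z$. On this disc,
\[
|\phi(y)|\asymp|\eta(y)|\asymp|\eta(z)|\asymp1/|A'(y)|,\qquad
|\psi(y)-z|\lesssim\br z .
\]
Therefore the function
\[
v\mapsto u(T(z,v))=\frac{\psi(\Phi(z)+v)-z}{(\phi A')(\Phi(z)+v)}
\]
is holomorphic and $O(\br z)$ for $|v|<2c_1\br z$. It vanishes at $v=0$, and its
derivative there is
\[
\frac{1}{\Phi'(z)\,\eta(z)\,A'(\Phi(z))}=\frac1{\eta(z)A'(z)} .
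\]
Let $s:=|v|/|\eta(z)|$, so that $|v|/\br z\lesssim s$. If $s$ is smaller than a
suitable constant, then $|v|\le c_1\br z$ and
\begin{equation}
\label{step}
\begin{aligned}
|u(z',v')-u(z,v)|&\lesssim s|v|, &\qquad
|A(z')-A(z)-1|&\lesssim s,\\
|\arg(z'+b)|-|\arg(z+b)|&\lesssim s, &
\br{z'}^\sigma-\br z^\sigma&\ge c_2,
\end{aligned}
\end{equation}
for some $c_2>0$. The first bound is Cauchy's estimate, and the second uses the
bound on $A'$ in the disc. The third holds because
$|\arg(\Phi(z)+b)|\le|\arg(z+b)|$ and $|\Phi(z)+b|\asymp\br z$. For the fourth,
\eqref{est2} and \eqref{est1} give $\br{z'}\ge\br z+c\br z^{1-\sigma}$ for some
$c>0$, and concavity allows $c_2=(1+c)^\sigma-1$.

Now let $(z_0,v_0)\in\Omega$, and put $(z_n,v_n):=T^n(z_0,v_0)$ and
$u_n:=u(z_n,v_n)$. We claim that, for small $\tau$, all the iterates are defined
and
\begin{equation}
\label{ind}
z_n\in S_\vartheta,\qquad |u_n-u_0|\le|u_0|/2,\qquad
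\br{z_n}^\sigma\ge\br{z_0}^\sigma+c_2n .
\end{equation}
Suppose this holds up to index $n$. Then $|v_j|\asymp|v_0|$ for $j\le n$, and by
\eqref{est1},
\begin{equation}
\label{sum}
\sum_{j\le n}\frac{|v_j|}{|\eta(z_j)|}
\lesssim\tau\br{z_0}^\rho\sum_{j\ge0}\big(\br{z_0}^\sigma+c_2j\big)^{1-1/\sigma}
\lesssim\tau\br{z_0}^{\rho+2\sigma-1}\le\tau .
\end{equation}
The constants here do not depend on $n$ or $\tau$. So, for small $\tau$,
\eqref{step} applies at every step $j\le n$. Summing it, we get
$|u_{n+1}-u_0|\lesssim\tau|u_0|$ and
$|\arg(z_{n+1}+b)|\le\vartheta'+O(\tau)$, together with the last part of
\eqref{ind}. This proves the claim.

The series in \eqref{sum} converges locally uniformly. Hence
$\UU:=\lim u_n$ and $\AAA:=\lim(A(z_n)-n)$ exist and are holomorphic on $\Omega$.
Properties (a) and (b) follow from \eqref{step}--\eqref{sum} and the definition of
the limits.
\end{proof}

\subsection{Construction of the new input}

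\begin{proof}[Proof of Theorem \ref{nonunique}]
Fix $\tau$ as in Lemma \ref{integrals} and let $\epsilon>0$ be small. The
constants below do not depend on $\epsilon$.

\emph{Step 1: an invariant curve.} For $z\in S_{\vartheta'}$, consider the
equation
\begin{equation}
\label{curve}
\UU(z,v)=\epsilon\sin\big(2\pi\AAA(z,v)\big),\qquad |v|<\tfrac12\tau\br z^\rho .
\end{equation}
By \eqref{est2}, the right-hand side is $O(\epsilon\br z^\rho)$. On the boundary
circle we have $|u|\asymp\br z^\rho$ and $|\UU-u|\le|u|/2$. By Rouch\'e's theorem,
\eqref{curve} has exactly one solution $v=g(z)$, and it is simple. So $g$ is
holomorphic on $S_{\vartheta'}$ and real on $(-b,\infty)$, and
\[
|g(z)|\lesssim\epsilon\br z^\rho,\qquad g(0)=0 .
\]
Different values of $\epsilon$ give different functions $g$. Otherwise both sides
of \eqref{curve} would vanish on the common graph, forcing $g\equiv0$ and
$\sin(2\pi A)\equiv0$.

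Let $x\ge0$ and $(x',v'):=T(x,g(x))$. By Lemma \ref{integrals}(b), $x'>x$ and
$|v'|\lesssim\epsilon\br{x'}^\rho$, and $(x',v')$ again solves \eqref{curve}. Thus
$v'=g(x')$. Define
\[
\tilde\phi:=\phi+kg=\phi\,(1+G),\qquad G:=g/\eta,
\]
and $\tilde\psi(\theta):=\theta-\tilde\phi(\theta)$. By \eqref{T}, the identity
$v'=g(x')$ reads
\begin{equation}
\label{inverse}
\tilde\psi\big(\Phi(x)+g(x)\big)=x,\quad x\ge0 .
\end{equation}

\emph{Step 2: a lower bound for $m$.} Choose $0<b_2<b_1<b$ with $\nu(0,b_2)>0$. We
show that
\begin{equation}
\label{lower}
m(s)\gtrsim e^{-b_2s}s^{-1-\rho},\quad s>0 .
\end{equation}
This is clear for $s$ bounded away from $0$. For small $s$ it is assumed in case
(ii).

In case (i), let $\lambda(dt):=t^{-2}\nu(dt)$. This is a finite measure, and
$\phi(\theta)/\theta=\int t(\theta+t)^{-1}\lambda(dt)$. Take
$(1+\rho)/2<p<p'<p''<1$. For $\theta>1$,
\[
0\le\frac t{\theta^{p'}+t}-\frac t{\theta^{p''}+t}
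\le\min\big(1,\ t\theta^{-p'},\ \theta^{p''}/t\big).
\]
The $\lambda$-integral of this difference is asymptotic to
$\kappa(1/p'-1/p'')/\log\theta$. The part with $t\notin[\theta^p,\theta]$ is
$O(\theta^{p-p'}+\theta^{p''-1})$. Hence
$\lambda[\theta^p,\theta]\gtrsim1/\log\theta$ for large $\theta$, and
\[
m(1/\theta)\ge e^{-1}\theta^{2p}\lambda[\theta^p,\theta]\gtrsim\theta^{1+\rho}.
\]

\emph{Step 3: $\tilde\phi$ is an input.} The function $G$ is holomorphic and
$O(\epsilon)$ on $S_{\vartheta'}$. Let $\phi_1$ be the part of the integral in
\eqref{cbf} taken over $(0,b_1)$. Write $\phi G=f_1+f_2$, where
\begin{align*}
f_1(z)&:=\int_{(0,b_1)}\frac{z\,G(-t)}{t(z+t)}\,\nu(dt),\\
f_2(z)&:=(\phi-\phi_1)(z)\,G(z)
+\int_{(0,b_1)}\frac zt\,\frac{G(z)-G(-t)}{z+t}\,\nu(dt).
\end{align*}
Then $f_1(\theta)=\int_0^\infty(1-e^{-\theta s})m_1(s)\,ds$, where
\[
m_1(s):=\int_{(0,b_1)}e^{-st}G(-t)\,\nu(dt),\qquad |m_1|\lesssim\epsilon m .
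\]

The function $f_2$ is holomorphic in the sector of half-angle $\vartheta'$ with
vertex $-(b_1+b_2)/2$. In that sector $|\phi-\phi_1|\lesssim|\eta|$, so the first
term of $f_2$ is $O(\epsilon\br z^\rho)$. The second term is $O(\epsilon)$, since
$[-b_1,0]$ is a compact subset of $S_{\vartheta'}$ and
$\int_{(0,b_1)}t^{-1}\nu(dt)<\infty$. Take $\vartheta''\in(\pi/2,\vartheta')$. By
Cauchy's estimate,
\[
|f_2'(z)|\lesssim\epsilon\br z^{\rho-1}\lesssim\epsilon|z+b_2|^{\rho-1},
\quad |\arg(z+b_2)|\le\vartheta'' .
\]
Let $\Gamma$ be the boundary of this last sector, oriented upwards, and put
\[
q(s):=\frac1{2\pi i}\int_\Gamma e^{zs}f_2'(z)\,dz .
\]
Fubini's theorem and Cauchy's formula give
$f_2'(\theta)=\int_0^\infty e^{-\theta s}q(s)\,ds$ for $\theta\ge0$. Replace the
part of $\Gamma$ within distance $1/s$ of the vertex by a circular arc inside the
sector. This gives $|q(s)|\lesssim\epsilon e^{-b_2s}s^{-\rho}$. Since $f_2(0)=0$,
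\[
f_2(\theta)=\int_0^\infty(1-e^{-\theta s})\,m_2(s)\,ds,\qquad m_2(s):=q(s)/s,
\]
and $|m_2|\lesssim\epsilon m$ by \eqref{lower}.

Thus $\tilde\phi$ has the form \eqref{phi}, with the same $\delta$ and with L\'evy
density $m+m_1+m_2=m\,(1+O(\epsilon))>0$. Since $G(0)=0$, we have
$\tilde\phi'(0+)=1/\mu$. So $\tilde\phi$ is an input with load $\mu$.

\emph{Step 4: equivalence.} Since $\Phi(x)+g(x)>0$, \eqref{inverse} shows that
$\tilde\Phi=\Phi+g$. Hence
\[
\tilde k=\frac{\phi+kg}{\eta+g}=k .
\]
By \eqref{k}, the two inputs have the same cycle law. Take
$\phi_\epsilon:=\tilde\phi$.
\end{proof}

\section{Exchanging busy and idle periods}

We return to general inputs and look at the symmetry that made us include the load
in the data. Given $\delta,\tilde\delta\in(0,1]$ and $a,\tilde a>0$, let
\[
P(x,y):=\delta x(x-a)+\tilde\delta y(y-\tilde a)-(1+\delta\tilde\delta)xy .
\]
The proof below recognises a pencil of conics that is invariant under two
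involutions, as in the maps of Quispel, Roberts and Thompson \cite{QRT}.

\begin{theorem}
\label{dual}
For two inputs satisfying (A1)--(A2), the following are equivalent:
\begin{itemize}
\item[\rm(a)] $B\eqd\tilde I$ and $I\eqd\tilde B$;
\item[\rm(b)] $(B,I)\eqd(\tilde I,\tilde B)$;
\item[\rm(c)] $P(\theta,\psi(\theta))=P(\tilde\psi(\theta),\theta)=0$ for all
$\theta\ge0$.
\end{itemize}
For each choice of $\delta,\tilde\delta\in(0,1]$ and $a,\tilde a>0$ there is
exactly one such pair. The two inputs have the same cycle law, and
$\tilde\mu=1-\mu$.
\end{theorem}

\begin{proof}
Clearly (b) implies (a). Assume (a). Setting one variable equal to zero in
\eqref{joint}, we obtain
\begin{equation}
\label{vieta}
\delta\,\Phi(y)\tilde\psi(y)=\tilde\delta\,y(y-\tilde a),\qquad
\tilde\delta\,\tilde\Phi(x)\psi(x)=\delta\,x(x-a).
\end{equation}
Put $H(x,y):=P(x,y)/(xy)$. Then $H(x,y)=H(x',y)$ whenever
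$\delta xx'=\tilde\delta y(y-\tilde a)$, and $H(x,y)=H(x,y')$ whenever
$\tilde\delta yy'=\delta x(x-a)$. Let $x>a$ and $y=\tilde\Phi(x)$, so that
$x=\tilde\psi(y)$. By \eqref{vieta},
\[
H(x,\psi(x))=H(\tilde\psi(y),y)=H(\Phi(y),y).
\]
Hence $h(x):=H(x,\psi(x))$ is invariant under $\Phi\circ\tilde\Phi$. The iterates
of this map tend to infinity, and $h(\infty)=0$ because $\psi(x)/x\to\delta$. So
$h\equiv0$. This gives (c) for large $\theta$, and then for all $\theta$ by
analyticity.

Assume (c). The roots of $P(\beta,\cdot)$ are $\psi(\beta)<\tilde\Phi(\beta)$, and
those of $P(\cdot,\alpha)$ are $\tilde\psi(\alpha)<\Phi(\alpha)$. Factorising
$P(\beta,\alpha)$ in both ways, we get
\[
\tilde\delta\,(\alpha-\psi(\beta))(\tilde\Phi(\beta)-\alpha)
=\delta\,(\beta-\tilde\psi(\alpha))(\Phi(\alpha)-\beta).
\]
By \eqref{joint}, this is (b).

For given parameters, $\psi(\theta)$ must be the smaller root of
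$P(\theta,\cdot)$, namely
\begin{gather*}
\psi(\theta)=\frac{(1+\delta\tilde\delta)\theta+\tilde\delta\tilde a
-\sqrt{\Delta(\theta)}}{2\tilde\delta},\\
\Delta(\theta):=(1-\delta\tilde\delta)^2\theta^2
+2\tilde\delta\big((1+\delta\tilde\delta)\tilde a+2\delta a\big)\theta
+\tilde\delta^2\tilde a^2 .
\end{gather*}
The roots of $\Delta$ are negative, and distinct when there are two. So
$\sqrt\Delta$ is a CBF with drift $1-\delta\tilde\delta$, and it is not affine.
Since $\psi(0)=\psi(a)=0$, this formula does define an input with parameters
$\delta$ and $a$. The same argument applies to $\tilde\psi$.

Finally, (b) gives $C\eqd\tilde C$. By \eqref{joint} and \eqref{k},
$E_d[B]=1/(\delta a)$ and $E_d[C]=1/(\delta\mu a)$. So $\mu=E_d[B]/E_d[C]$, and
$\tilde\mu=1-\mu$.
\end{proof}

\section{Example: reflected and sticky Brownian motion}

Take $\delta=\tilde\delta=1$ in Theorem \ref{dual}. Condition (c) becomes
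\[
\phi^2+\tilde a\phi=(a+\tilde a)\theta=\tilde\phi^2+a\tilde\phi .
\]
By changing the units of time and fluid by a common factor, we may assume that
$a+\tilde a=2$. With $c:=\tilde a/2\in(0,1)$, we get
\[
\phi(\theta)=\sqrt{2\theta+c^2}-c,\qquad
\tilde\phi(\theta)=\sqrt{2\theta+(1-c)^2}-(1-c).
\]
These are the inputs of reflected Brownian motion with drifts $-c$ and $-(1-c)$.
So the symmetry seen in \cite{KoSa} and \cite{KKS} characterises the Brownian
model.

\begin{corollary}
Up to a change of units, the only pairs of inputs with $\delta=\tilde\delta=1$
that exchange busy and idle periods in law are the Brownian ones with drifts $-c$
and $-(1-c)$, $0<c<1$. In particular, an input with $\delta=1$ has $B\eqd I$ if
and only if it is Brownian with load $1/2$.
\end{corollary}

For the Brownian input, $\mu=c$ and \eqref{joint} reduces to
\[
E_d[e^{-\alpha B-\beta I}]
=\frac2{1+\sqrt{2\alpha+(1-c)^2}+\sqrt{2\beta+c^2}} .
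\]
The cycle law does not distinguish $c$ from $1-c$. By Corollary \ref{cor1},
however, no other singular input of load $c$ has this cycle law.

Now make the origin sticky, so that
\[
\phi(\theta)=(1-\delta)\theta+\sqrt{2\theta+c^2}-c,\qquad
0<\delta<1,\quad 0<c\le1/2 .
\]
Here $m(s)=(2\pi s^3)^{-1/2}e^{-c^2s/2}$, and $\nu$ has support $[c^2/2,\infty)$.
Also $\gamma=(1-c\delta)^2/(2\delta)>c^2/2$, so Theorem \ref{nonunique}(ii)
applies. However slight the stickiness, a continuum of inputs share the cycle law,
the load and the peak rate of this one.

\section{Further examples}

If $\delta=1$ and $\int_0^1s^p\,\Pi(ds)<\infty$ for some $p<1$, then
$\phi(\theta)=O(\theta^p)$ and the input is determined. This covers the tempered
stable example of \cite[\S7]{KKS}. When $\Pi$ is finite, $Q$ is the workload of a
$GI/M/1$ queue (if $\delta=1$) or of an on--off fluid queue with exponential
on-periods (if $\delta<1$). In particular, the cycle law and the traffic intensity
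of a stable $GI/M/1$ queue determine both its service rate and its interarrival
distribution.

Finally, consider
\[
\phi(\theta)=\frac{\theta}{\mu\log(e+\theta)},\qquad 0<\mu<1 .
\]
This is a CBF, because $\theta/h(\theta)$ is one whenever $h$ is
\cite[Chap.\ 7]{SSV}. It has $\delta=1$ and load $\mu$. Varying $\mu$ multiplies
$L$ by a constant, which amounts to keeping $X$ fixed and changing the speed of
the server.

If $\mu\ge\pi^{-2}$, the input is determined, by the second case of Corollary
\ref{cor1}. Suppose that $\mu<\pi^{-2}$. The pole of $\phi$ at $1-e$ gives $\nu$
an atom at $e-1$, while
\[
\gamma\ge\phi(1)-1>\pi^2/2-1>e-1 .
\]
So (A3) holds, and Theorem \ref{nonunique}(i) applies with $\kappa=1/\mu$. This
input is therefore determined if and only if $\mu\ge\pi^{-2}$, and the constant in
Corollary \ref{cor1} cannot be increased.

\end{document}
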